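# Virtually Unique Implementation in Mediated Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which outcomes a mediator can secure, up to an arbitrarily small error, in *every* perfect Bayesian equilibrium of a finite sender–receiver game with hard evidence. The mediator collects evidence and cheap talk and sends a signal. It has no transfers and no control over the action. We assume that the sender can present all his evidence at once and that payoffs have no ties or redundant actions. If the sender's preferences are type-independent and no two types hold the same evidence, the answer is all or nothing. When silence is an equilibrium of direct disclosure, it survives every mediator. Otherwise, every outcome that mediation supports in some equilibrium can be secured in all equilibria. If every type can prove who he is, this includes the Bayesian persuasion outcome. For general preferences the same dichotomy holds, with a modified test for silence, provided that types can be separated by their evidence and preferences and that payoffs satisfy a condition that is generic with three or more actions. Under such conditions, an arbitrarily rare certificate, held by one type who gains from being identified, lets a mediator select any communication equilibrium of a cheap-talk game.

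## 1 Introduction

Hard evidence and a mediator can together stand in for commitment. Whitmeyer and Zhang (2026) show that if every type of sender can prove who he is, and the types agree on how to rank actions, then any outcome the receiver is willing to follow arises in a mediated equilibrium. In particular, the sender can obtain his Bayesian persuasion payoff.

A mediator, however, supplies only a game, and the game may have other equilibria. In their construction, withholding evidence leads to a fixed recommendation. If all types withhold and the receiver ignores what she hears, the sender may have no reason to speak. A sender who can commit faces no such risk, because his experiment runs whatever the receiver expects. Without evidence the difficulty is incurable, since every mediator has a babbling equilibrium. We ask when evidence cures it.

Call an outcome *implementable* if, for every $\varepsilon>0$, some mediator has all of its equilibrium outcomes within $\varepsilon$ of it. We study finite games with no payoff ties or redundant actions. The sender can present all his evidence at once and can accompany it with cheap talk.

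Theorem 3.1 treats type-independent sender preferences, assuming that no two types hold the same evidence. If silence is an equilibrium without a mediator, it is an equilibrium with any mediator. If it is not, then *every* outcome of a mediated equilibrium is implementable. Under complete provability, the payoff that mediation can guarantee the sender is therefore either his persuasion payoff or his no-information payoff (Corollary 3.2). A single type who gains from being identified secures the former.

Theorem 3.3, the main result, proves the dichotomy for type-dependent preferences. It needs two conditions. Types must be separable by their evidence and preferences, and the conflict between sender and receiver must not take the same form at all of the receiver's margins of choice. The second condition is generic with three or more actions. Proposition 3.4 covers two actions under complete provability or a common ranking, and Proposition 3.5 shows what goes wrong without each condition.

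Very little evidence is needed. Take a cheap-talk game and give one type, who gains from being identified, a certificate with an arbitrarily small probability. Under versions of the same two conditions, every communication equilibrium outcome of the original game becomes implementable (Theorem 4.1).

The obstacle in the proofs is that the mediator has nothing to pay with. It can only send signals, whose values depend on the very equilibrium it is trying to select. We use evidence to fix the meaning of a few rare signals. We then use the receiver's inferences to make each type's payoff depend on the other types' strategies, so that the types of a single sender police one another. The resulting mediators are finite but large. They establish what is possible and are not meant as practical designs.

### 1.1 Related work

The closest paper is Whitmeyer and Zhang (2026), whose setting we adopt with the changes listed in Section 2. Their results concern what *some* equilibrium achieves. So do the revelation principles of Myerson (1982), Forges (1986), and Forges and Koessler (2005), and the studies of optimal mediation by Goltsman et al. (2009), Salamanca (2021), and Corrao and Dai (2026). Multiplicity in communication games is usually addressed by a refinement, as in Farrell (1993), Chen, Kartik, and Sobel (2008), Hart, Kremer, and Perry (2017), and Gieczewski and Titova (2026). Our positive results use none.

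We borrow two ideas from Abreu and Matsushima (1992a,b). One is to split a mechanism into many small copies and use a small reward to remove the first lie. The other is to separate types by iteratively refining a partition, and our separability condition adapts their measurability. Their designer chooses the outcome and compares the reports of several agents. The designer also controls the outcome in the work on implementation with evidence by Kartik and Tercieux (2012) and Ben-Porath and Lipman (2012). Our mediator hears from one agent and chooses no outcome.

Baliga, Corchón, and Sjöström (1997) study a planner who cannot commit, with several completely informed agents. Ali et al. (2022) and Morris, Oyama, and Takahashi (2024) design information against adversarial equilibrium selection, but their designers can condition signals directly on the state.

## 2 Model

A sender (he) has a type $\theta$ in a finite set $\Theta$, with $n=|\Theta|$ and full-support prior $\mu$. A receiver (she) picks an action from a finite set $A$. Payoffs are $v(a,\theta)$ for him and $u(a,\theta)$ for her, extended linearly to lotteries and beliefs. We normalize $v$ to take values in $[0,1]$.

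Type $\theta$ can present any message in a subset $M(\theta)$ of a finite set $M$. Let $E_m\neq\emptyset$ be the set of types who can present $m$. Silence is a message $m_0$ with $E_{m_0}=\Theta$. A *provable set* is a nonempty union of sets $E_m$. There is *complete provability* if every singleton is provable.

Write $\theta'\succeq\theta$ if $M(\theta')\supseteq M(\theta)$. Throughout, evidence is *normal* (Lipman and Seppi, 1995; Bull and Watson, 2007). That is, each $\theta$ has a message $m_\theta$ that proves everything he can prove:
$$E_{m_\theta}=\{\theta':\theta'\succeq\theta\}.$$
This covers complete provability, evidence that proves lower bounds, the evidence of Dye (1985), and the absence of evidence.

A *mediator* consists of finite sets $T$ and $Y$ and a publicly known map $g:M\times T\to\Delta(Y)$. The sender privately submits a message $m\in M(\theta)$ and an unverifiable statement in $T$. The receiver sees only the signal drawn from $g$, and then acts. Signals that no submission generates are discarded. *Direct disclosure* is the mediator that forwards $m$.

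An *equilibrium* is a perfect Bayesian equilibrium, possibly mixed. Both players best respond, beliefs follow Bayes' rule where possible, and the belief after any signal is supported on the types who can generate it. Sequential equilibria exist (Kreps and Wilson, 1982) and meet these requirements, so our positive results also hold for sequential equilibrium. The model differs from that of Whitmeyer and Zhang (2026) in three ways: it adds the statements $T$, assumes normality, and uses the weaker equilibrium notion.

An *outcome* is a map $q:\Theta\to\Delta(A)$. Distance between outcomes is total variation, maximized over types. An outcome is *obedient* if
$$\sum_\theta\mu(\theta)q(a\mid\theta)\,[u(a,\theta)-u(b,\theta)]\ge0\qquad\text{for all }a\ne b. \tag{1}$$
It is a *mediation outcome* if some equilibrium of some mediator induces it. It is *implementable* if, for every $\varepsilon>0$, there is a mediator all of whose equilibria induce outcomes within $\varepsilon$ of it. Implementable outcomes are mediation outcomes (Lemma A.1).

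Let $V^{\rm BP}$ be the sender's highest ex ante payoff over obedient outcomes (Kamenica and Gentzkow, 2011). His *guarantee* $V^{\rm G}$ is the supremum, over mediators, of his lowest ex ante equilibrium payoff. Thus $V^{\rm G}\le V^{\rm BP}$.

A game is *regular* if:

**(R1)** Every action is the receiver's unique best response to some belief.

**(R2)** If $a\ne b$, then $u(a,\mu)\ne u(b,\mu)$, and $u(a,\theta)\ne u(b,\theta)$ and $v(a,\theta)\ne v(b,\theta)$ for every $\theta$.

Both hold for generic payoffs once the receiver's strictly dominated actions are deleted. In a regular game she has unique best responses $a_0$ to the prior and $a_\theta$ to certainty of $\theta$. The *silent outcome* $q^0$ assigns $a_0$ to every type.

## 3 Evidence and unique implementation

We begin with a sender whose payoff does not depend on his type and then treat the general case. Proofs are in the appendix.

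### 3.1 Type-independent sender preferences

Let $v(a,\theta)=v(a)$.

**Theorem 3.1.** *Suppose the game is regular and no two types have the same set of messages.*

*(i) If direct disclosure has an equilibrium in which all types send $m_0$, then every mediator has an equilibrium that induces $q^0$.*

*(ii) Otherwise, every mediation outcome is implementable.*

Thus whether mediation can select among its equilibria is decided by a simple property of the unmediated game. Under complete provability, that property can be checked type by type.

**Corollary 3.2.** *Suppose the game is regular and has complete provability. If $v(a_\theta)>v(a_0)$ for some $\theta$, then every obedient outcome is implementable and $V^{\rm G}=V^{\rm BP}$. Otherwise $V^{\rm G}=v(a_0)$. Both statements remain true if only sequential equilibria are considered.*

For an illustration, take two types and four actions that are optimal on consecutive intervals of beliefs. The sender's payoffs from them are $0,2,3,x$ before normalization, and the prior lies inside the second interval. Splitting the prior between the second and third intervals shows that $V^{\rm BP}$ is bounded away from $2$, whatever $x$ is. Some mediated equilibrium always attains $V^{\rm BP}$. The guarantee, however, equals $2$ when $x$ is just below $2$ and jumps to $V^{\rm BP}$ when $x$ is just above it.

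### 3.2 General sender preferences

When types disagree, we need a broader test for silence. A provable set $B$ is *deterrable* if there is a belief supported on $B$, and a mixed best response $\ell$ to it, such that
$$v(\ell,\theta)\le v(a_0,\theta)\qquad\text{for every }\theta\in B.$$
Silence is *fragile* if some provable set is not deterrable. Silence is an equilibrium of direct disclosure exactly when each $E_m$ is deterrable. Unions matter here because a mediator can merge messages and so force a common response to them.

Next we say when types can be told apart. For a partition $\Pi$ of $\Theta$, call a belief $p$ *$\Pi$-measurable* if $p(\theta)/\mu(\theta)$ is constant on each cell. Let $A(\Pi)$ be the set of actions that are unique best responses to such beliefs. Call $\Pi$ *closed* if any two types in the same cell have the same set of messages and the same preferences over lotteries on $A(\Pi)$. Types are *separable* if the only closed partition is the partition into singletons. This holds whenever types have different evidence. It can also hold when nearly all of them have none.

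Finally, call a pair of actions $e=\{a,b\}$ *adjacent* if it is the set of best responses to some full-support belief. For such a pair, put
$$\lambda_e(\theta)=\frac{v(a,\theta)-v(b,\theta)}{\mu(\theta)\,[u(a,\theta)-u(b,\theta)]}.$$
This compares the two players' stakes at one of the receiver's margins. We require that the comparison vary across margins:

**(C)** There are adjacent pairs $e,e'$ for which the vectors $\lambda_e$ and $\lambda_{e'}$ are not proportional.

In a regular game with at least three actions, (C) holds for generic $v$ and for every type-independent $v$ (Lemma A.6).

**Theorem 3.3.** *Suppose the game is regular.*

*(i) If silence is not fragile, every mediator has an equilibrium that induces $q^0$. Hence $q^0$ is the only implementable outcome.*

*(ii) If silence is fragile, types are separable, and (C) holds, then an outcome is implementable if and only if it is a mediation outcome.*

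In case (ii), adversarial equilibrium selection costs nothing. For any continuous objective, the best value that can be approached in all equilibria equals the best value attainable in one. For either player's expected payoff, that value solves a linear program.

The construction has three parts. First, the mediator occasionally certifies that the sender belongs to a set that is not deterrable. Some type must accept this offer. Noisy versions of the certificate are then informative, and any type can be allowed to generate them. These signals serve as prizes. With them the mediator elicits the sender's evidence, uses it to create new prizes, elicits his preferences over those, and so on. In the end each type reveals himself in a part of the mechanism that is rarely run.

Second, the mediator sends rare signals whose posteriors lie near a margin of the receiver. Her response to them depends on what all types do. Each type can thus be offered a small bet on the behavior of the others. At a single margin the influence is reciprocal: if one type affects another, he is affected in return. Two margins as in (C) let the mediator cancel one direction of influence while keeping the other.

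Third, the desired mechanism is split into $K$ equally likely copies. Two types act as monitors, and their bets lead them to point at the first copy in which anyone lies. Every type is rewarded for naming that copy and being truthful up to and including it. The reward does not shrink with $K$, whereas a lie in one copy is worth at most $1/K$. For large $K$, there can be no first lie.

With two actions, (C) cannot hold. The conclusion nevertheless survives in the leading cases.

**Proposition 3.4.** *Suppose the game is regular, $|A|=2$, silence is fragile, and types are separable. If there is complete provability, or if all types prefer the same action, then every mediation outcome is implementable.*

The next result shows the role of the two conditions in Theorem 3.3(ii).

**Proposition 3.5.**

*(i) In a regular game, every implementable outcome is constant on the cells of every closed partition.*

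*(ii) There are regular games, with two actions and with three, in which silence is fragile and types are separable but some mediation outcome is not implementable.*

In the examples for part (ii), the players have identical interests. Whatever the mediator, their best joint use of it is an equilibrium, which limits the mediator's ability to hold them to something worse.

## 4 Selecting among communication equilibria

Now let $M=\{m_0\}$. Mediation outcomes are then the usual communication equilibrium outcomes, and only $q^0$ is implementable.

Fix a type $\theta^*$ and $\pi\in(0,1)$. In the *$\pi$-perturbed game*, type $\theta^*$ holds, with probability $\pi$, a certificate that identifies him. Formally, he is split into two types with the same payoffs, one of whom has an exclusive message. An outcome of the original game extends by treating the two alike. Let $A^*$ be the set of actions that are unique best responses somewhere on the segment from $\mu$ to certainty of $\theta^*$.

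**Theorem 4.1.** *Suppose a cheap-talk game is regular and satisfies (C). Suppose also that $v(a_{\theta^*},\theta^*)>v(a_0,\theta^*)$ and that no two types have the same preferences over lotteries on $A^*$. Then, for every $\pi\in(0,1)$, every communication equilibrium outcome is implementable in the $\pi$-perturbed game.*

If $|A^*|\ge3$, both (C) and the condition on lotteries hold for generic $v$.

For example, consider a regular finite version of Crawford and Sobel (1982), with at least three types, $u=-(a-\theta)^2$, $v=-(a-\theta-b)^2$, and $b>0$. Let $\theta^*$ be the highest type, and suppose $a_{\theta^*}$ is at least two steps above $a_0$ in $A$. Then $\theta^*$ gains from being identified, $|A^*|\ge3$, and distinct types rank lotteries on $A^*$ differently. Consecutive actions with midpoint $t$ form an adjacent pair with $\mu(\theta)\lambda_e(\theta)=(\theta+b-t)/(\theta-t)$. For two different midpoints, the ratio of these functions takes each value at most twice, so (C) holds. A rare certificate for the highest type thus makes every communication equilibrium outcome implementable, including each player's favorite.

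## Appendix A. Proofs

The game is regular throughout. We prove the results of Section 3.2 first and derive the others from them.

### A.1 Preliminaries

We describe a mediator by a finite set $Z$ of *reports*, a set $Z_\theta\subseteq Z$ available to each type, and a map $g:Z\to\Delta(Y)$. We require that $Z_\theta\subseteq Z_{\theta'}$ whenever $\theta'\succeq\theta$, and that some *common report* belong to every $Z_\theta$.

Every mediator has this form, with $Z_\theta=M(\theta)\times T$. Conversely, given such a description, take $T=Z$. Treat the submission $(m,z)$ as the report $z$ if $z\in Z_\theta$ for every $\theta\in E_m$, and as a fixed common report otherwise. Type $\theta$ can then produce only reports in $Z_\theta$, and he can produce all of them by presenting $m_\theta$. So the two descriptions have the same equilibrium outcomes.

Write $\mathbb E_\theta$ for expectation under type $\theta$'s strategy. Fix $\alpha_0\in(0,1)$ so small that $a_0$ is the unique best response to any signal that has probability at least $1-\alpha_0$ after every report. We call such a signal *null*.

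The set of *claims* available to $\theta$ is $\widehat\Theta(\theta)=\{\theta':\theta\succeq\theta'\}\cup\{\varnothing\}$.

**Lemma A.1.** *An outcome $q$ is a mediation outcome if and only if it is obedient and there is a lottery $q(\varnothing)$ such that*
$$v(q(\theta),\theta)\ge v(q(\hat\theta),\theta)\qquad\text{for all }\theta\text{ and all }\hat\theta\in\widehat\Theta(\theta)\setminus\{\theta\}. \tag{2}$$
*Every implementable outcome is a mediation outcome.*

*Proof.* Given an equilibrium, let $q(\varnothing)$ be the lottery that follows a common report. Receiver optimality gives (1). Type $\theta$ can send that report or copy the strategy of any $\theta'$ with $\theta\succeq\theta'$, which gives (2).

Conversely, let reports be claims, and after claim $\hat\theta$ recommend an action drawn from $q(\hat\theta)$. Truthfulness is optimal against obedience, and obedience is optimal on path. An unreached recommendation comes from $\varnothing$, which every type can send, so (R1) supplies a belief that supports it.

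The conditions define a compact set of outcomes. Every mediator has an equilibrium, so an implementable outcome is a limit of points of this set. ∎

### A.2 Proof of Theorem 3.3

For part (i), let all types send the same common report. After each signal that it generates, the receiver keeps her prior and plays $a_0$. For any other signal, the types who can generate it form a provable set. Assign that signal a deterring belief and response for this set. No type can generate a signal worth more to him than $a_0$, so this is an equilibrium. A mediator with one signal implements $q^0$.

For part (ii), necessity is in Lemma A.1. Sufficiency uses three lemmas, none of which needs (C).

A *$\gamma$-best reply* is a report whose payoff is within $\gamma$ of the best available. A *$\gamma$-equilibrium* is defined like an equilibrium, except that types may use any $\gamma$-best replies. A mediator *elicits* a partition $\Pi$ if each report can be given a *label*, either a cell of $\Pi$ or $\varnothing$, such that:

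- some common report has label $\varnothing$;
- for some tolerance $\gamma\in(0,1]$, in every $\gamma$-equilibrium, every $\gamma$-best reply of every type is labeled with his cell.

**Lemma A.2.** *If silence is fragile and types are separable, some mediator elicits the partition into singletons.*

*Proof.* **Step 1: eliciting evidence.** Let $\Pi_0$ group together the types with the same set of messages. Let $B$ be a provable set that is not deterrable. The mixed best responses to beliefs on $B$ form a compact set. Hence there is $\gamma_0>0$ such that each of them gives some $\theta\in B$ at least $v(a_0,\theta)+\gamma_0$. In particular, $a_0$ is not a best response to any belief on $B$.

Identify a nonzero vector $x\in\mathbb R_+^\Theta$ with the belief proportional to $(\mu(\theta)x_\theta)_\theta$. Let $X_B$ be the compact set of $x\in[0,1]^\Theta$ that vanish outside $B$ and have some coordinate equal to one. By compactness, there is $\bar t\in(0,1]$ such that $a_0$ is not optimal at $x+t\mathbf 1$ for any $x\in X_B$ and $t\in[0,\bar t]$.

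Choose distinct $t_1,\dots,t_J\in(0,\bar t]$, with $J>\binom{|A|}2$. For fixed $x$, two actions tie at $x+t\mathbf 1$ for at most one $t$, by (R2). So at some $x+t_l\mathbf 1$ there is a unique best response, and it is not $a_0$. By compactness again, there is $\delta\in(0,\min_lt_l)$ with the following property:

> (∗) For every $x\in X_B$ there are $l$ and $a\ne a_0$ such that $a$ is the unique best response at every vector within $\delta$ of $x+t_l\mathbf 1$ in each coordinate.

A report is a tuple $(i,\kappa,j,\sigma)$, where $i\in\{0,1\}$, $j\in\{1,\dots,J\}$, $\sigma\in\{-1,1\}$, and $\kappa$ is the label. Only types in $B$ may choose $i=1$. Type $\theta$ may choose as $\kappa$ either $\varnothing$ or the cell of any $\theta'$ with $\theta\succeq\theta'$. Since $B$ is provable, these report sets are nested as required, and $(0,\varnothing,1,1)$ is common.

Put $h(\varnothing)=0$, and $h(\kappa)=|M(\theta')|/|M|$ for $\theta'\in\kappa$. Let $\beta=\gamma_0/(2J)$. The mediator sends signals $y_0,\dots,y_J$ with probabilities
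$$g(y_0)=\alpha i,\qquad g(y_l)=\alpha\beta\bigl(i+t_l+\delta\sigma h(\kappa)\mathbb 1_{\{l=j\}}\bigr)\quad(l\ge1).$$
One more signal takes the remaining probability, and $\alpha>0$ is small enough that it is null.

Consider a $\gamma$-equilibrium. Let $w_\theta(y)\in[-1,1]$ be $\theta$'s payoff after $y$, minus $v(a_0,\theta)$. The belief at $y_0$ is supported on $B$, whether or not $y_0$ is reached. So $w_\theta(y_0)\ge\gamma_0$ for some $\theta\in B$. Changing $i$ from $0$ to $1$ gains this type at least $\alpha(\gamma_0-\beta J)=\alpha\gamma_0/2$. If $\gamma<\alpha\gamma_0/2$, he chooses $i=1$ surely, and so $x=(\mathbb E_\theta i)_\theta$ lies in $X_B$.

By (∗), the receiver takes a pure action other than $a_0$ after some $y_l$ with $l\ge1$. Therefore, for every type,
$$G_\theta:=\max_{l\ge1}|w_\theta(y_l)|\ \ge\ \underline v:=\min_{\theta',\,a\ne b}|v(a,\theta')-v(b,\theta')|>0.$$
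The coordinates $(\kappa,j,\sigma)$ enter the payoff only through $\alpha\beta\delta\sigma h(\kappa)w_\theta(y_j)$. Its maximum over $(j,\sigma)$ is $\alpha\beta\delta h(\kappa)G_\theta$. A type's own cell has a value of $h$ at least $1/|M|$ above that of any other label available to him. So the mediator elicits $\Pi_0$ once also $\gamma<\alpha\beta\delta\underline v/|M|$.

**Step 2: refining.** Suppose a mediator $\Gamma$ elicits $\Pi$ with tolerance $\gamma$. Let $\Pi'$ split each cell according to preferences over lotteries on $A(\Pi)$. We construct a mediator that elicits $\Pi'$. We may assume $|A(\Pi)|\ge2$, since otherwise $\Pi'=\Pi$.

Restrict $v(\cdot,\theta)$ to $A(\Pi)$, subtract its mean, and scale it to Euclidean norm one. Call the result $\tilde v_\theta$, and define the lottery $\ell_\theta=(\mathbf 1+\tilde v_\theta)/|A(\Pi)|$. Two types have the same $\ell_\theta$ exactly when they have the same preferences over lotteries on $A(\Pi)$. By Cauchy–Schwarz, $\ell_\theta$ is $\theta$'s unique favorite in $\mathcal L=\{\ell_{\theta'}:\theta'\in\Theta\}$.

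For each $a\in A(\Pi)$, choose positive weights $\rho_a(\kappa)$ on the cells such that $a$ is uniquely optimal when the likelihood of each type is the weight of his cell. Put $\rho_a(\varnothing)=0$. Choose $\delta'>0$ so that each such $a$ stays uniquely optimal when these likelihoods change by at most $\delta'$.

A new report is a report $z$ of $\Gamma$, with label $\kappa$, together with some $\ell\in\mathcal L$. Let $\tau=\gamma/4$. With probability $1-\tau$, the new mediator runs $\Gamma$. Otherwise it uses fresh signals. It sends $y_a$ with probability $\alpha'(\rho_a(\kappa)+\delta'\ell(a))$ and a null signal with the remaining probability, where $\alpha'>0$ is small.

Take a $\gamma'$-equilibrium with $\gamma'\le\gamma/4$. If $(z,\ell)$ is a $\gamma'$-best reply, then $z$ is within $(\gamma'+\tau)/(1-\tau)\le\gamma$ of optimal in $\Gamma$. So play in $\Gamma$ is a $\gamma$-equilibrium, and $z$ has the correct label. The receiver therefore plays $a$ after $y_a$. The choice of $\ell$ then contributes $\tau\alpha'\delta'[v(\ell,\theta)-v(a_0,\theta)]$ to $\theta$'s payoff. For small $\gamma'$, every $\gamma'$-best reply has $\ell=\ell_\theta$.

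Label $(z,\ell)$ with the cell $\{\theta\in\kappa:\ell_\theta=\ell\}$, or with $\varnothing$ if there is no such cell. The new mediator elicits $\Pi'$.

Starting from $\Pi_0$ and repeating Step 2, we reach in finitely many steps a partition with $\Pi'=\Pi$. It is closed, so it consists of singletons. ∎

Call $q:\Theta\cup\{\varnothing\}\to\Delta(A)$ *strict* if all its lotteries have full support and all inequalities in (1) and (2) are strict.

**Lemma A.3.** *If silence is fragile and types are separable, every mediation outcome is a limit of strict ones.*

*Proof.* Extend the outcome $q$ to $\varnothing$ as in Lemma A.1. Take an equilibrium of the mediator in Lemma A.2. Let $q^1$ be its outcome, with $q^1(\varnothing)$ the lottery after a common report labeled $\varnothing$. A wrongly labeled report is never a best reply, so $q^1$ satisfies (2) strictly. It also satisfies (1).

For each $a\ne a_0$, choose a full-support belief $p_a$ at which $a$ is uniquely optimal. Put $q^2(a\mid\theta)=\alpha p_a(\theta)/\mu(\theta)$, give $a_0$ the remaining probability, and let $q^2(\varnothing)$ be uniform. For small $\alpha>0$, $q^2$ has full support and satisfies (1) strictly. Then $(1-t-t^2)q+tq^1+t^2q^2$ is strict for all small $t>0$. ∎

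The third lemma creates payments and bets out of signals. A *bet* is a pair $(e,f)$, where $e$ is an adjacent pair of actions and $f:Z\to\mathbb R^K$. Given the sender's strategy, its *value* to type $\theta$ at report $z$ is
$$\lambda_e(\theta)\,f(z)\cdot\sum_{\theta'}\mathbb E_{\theta'}f. \tag{3}$$
It is essential that the constant $\delta$ below does not depend on $K$, $Z$, or $\chi$.

**Lemma A.4.** *Let $|A|\ge2$. For every integer $I\ge0$ and every $L\ge1$ there is $\delta>0$ with the following property. Take any $K\ge1$, any $\chi>0$, any finite set $Z$ with labels in $\Theta\cup\{\varnothing\}$, any $h:Z\to[-L,L]$, and any $I$ bets satisfying $\|f(z)\|_1\le L$ for all $z$. Then there is a map $g$ from $Z$ to distributions on a finite signal set such that, whenever each type uses only reports with his own label and the receiver best responds, type $\theta$'s payoff from any report $z$ labeled $\theta$ is within $\chi$ of*
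$$c_\theta+\delta\,[\,h(z)+\text{the sum of the values of the bets}\,],$$
*where $c_\theta$ does not depend on $z$. If $I=0$, there is no error.*

*Proof.* Replacing $f$ by $f/L$ and $h$ by $h/L^2$, we may assume $L=1$. We build two kinds of blocks. Each has its own null signal, which takes all remaining probability, and all the probability after a report labeled $\varnothing$. Choose $\beta>0$ and then $\alpha>0$ small, depending only on the game.

*Payment block.* Take $a\ne a_0$ and a full-support belief $p$ at which $a$ is uniquely optimal. After a report $z$ labeled $\theta$, send one signal with probability
$$\alpha\left[\frac{p(\theta)}{\mu(\theta)}+\frac{\beta h(z)}{2n\,[v(a,\theta)-v(a_0,\theta)]}\right].$$
For small $\beta$, this is positive and the posterior is near $p$, so the receiver plays $a$. The payoff is a constant plus $\frac{\alpha\beta}{2n}h(z)$.

*Scalar block.* Fix an adjacent pair $e=\{a,b\}$ and a function $\varphi:Z\to[-1,1]$. Let $p$ be a full-support belief whose best responses are exactly $a$ and $b$. Write
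$$\Delta u(\theta)=u(a,\theta)-u(b,\theta),\qquad \Phi=\sum_\theta\mathbb E_\theta\varphi\in[-n,n].$$
Let $t_1,\dots,t_J$ be the midpoints of $J$ equal subintervals of $[-n,n]$. After a report $z$ labeled $\theta$, send signal $(j,\sigma)$, for $j\le J$ and $\sigma\in\{-1,1\}$, with probability
$$\frac{\alpha}{2J\mu(\theta)}\left[p(\theta)+\beta\,\frac{\sigma\varphi(z)-t_j/n}{\Delta u(\theta)}\right].$$
For small $\beta$, uniformly in $J$ and $\varphi$, these probabilities are positive and each posterior is so close to $p$ that only $a$ or $b$ can be optimal.

Since $\sum_\theta p(\theta)\Delta u(\theta)=0$, the receiver's gain from $a$ over $b$ after $(j,\sigma)$ has the sign of $\sigma\Phi-t_j$. Let $r_\sigma$ be her probability of playing $a$ after $(j,\sigma)$, averaged over $j$. However she breaks ties,
$$\left|r_\sigma-\frac{n+\sigma\Phi}{2n}\right|\le\frac1J.$$
The part of $\theta$'s payoff that depends on $z$ is
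$$\frac{\alpha\beta\varphi(z)}{2\mu(\theta)\Delta u(\theta)}\sum_{\sigma}\sigma\Bigl[v(b,\theta)-v(a_0,\theta)+r_\sigma\bigl(v(a,\theta)-v(b,\theta)\bigr)\Bigr]=\frac{\alpha\beta}2\lambda_e(\theta)\varphi(z)(r_1-r_{-1}).$$
This is within $\alpha\beta|\lambda_e(\theta)|/J$ of $\frac{\alpha\beta}{2n}\lambda_e(\theta)\varphi(z)\Phi$.

*Assembly.* To run a bet $(e,f)$, draw $\xi$ uniformly from $\{-1,1\}^K$, announce it, and run the scalar block with $\varphi=\xi\cdot f$. This is allowed because $|\xi\cdot f|\le\|f\|_1\le1$. For any vectors $f$ and $F$, the average of $(\xi\cdot f)(\xi\cdot F)$ is $f\cdot F$. So the bet pays $\frac{\alpha\beta}{2n}$ times (3), up to a constant and the error above.

Finally, choose uniformly among the payment block and the $I$ bets, and announce the choice. Take $\delta=\alpha\beta/(2n(I+1))$ and $J$ large. ∎

*Proof of Theorem 3.3(ii).* Limits of implementable outcomes are implementable. By Lemma A.3, it suffices to treat a strict $q$. Fix $\varepsilon\in(0,1)$.

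Let $\gamma_1>0$ be the smallest slack in (2). A *copy* is the mediator that takes a claim $\hat\theta$ and recommends an action drawn from $q(\hat\theta)$. By strictness of (1), there is $\eta\in(0,\varepsilon)$ such that each recommendation in a copy is the unique best response whenever the types' probabilities of making a false claim sum to less than $\eta$. Put $R=2n/\eta$. Let $\Gamma_0$ be the mediator of Lemma A.2, with tolerance $\gamma$, and put $\tau=\gamma/2$.

**Step 1: reports.** The integer $K$ is chosen in Step 3. Let $X$ be the unit simplex in $\mathbb R^K$, with vertices $\mathbf e_1,\dots,\mathbf e_K$. Let $X_N$ be the set of its points with coordinates in $\frac1N\mathbb Z$. A report of type $\theta$ is
$$z=(z_0,\hat\theta_1,\dots,\hat\theta_K,\nu,x).$$
Here $z_0$ is a report available to him in $\Gamma_0$, each $\hat\theta_k$ is in $\widehat\Theta(\theta)$, $\nu\in\{0,\dots,K\}$, and $x\in X_N$. These report sets are nested and have a common element.

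The label of $z$ is that of $z_0$. The report *lies in copy $k$* if $\hat\theta_k$ differs from its label. Define $d(z),\psi(z)\in\mathbb R^K$ by
$$d_k(z)=R^{-k}\,\mathbb 1_{\{z\text{ lies in copy }k\}},\qquad
\psi(z)=\begin{cases}\mathbf e_\nu&\text{if }\nu\ge1\text{ and }z\text{ lies in none of the copies }1,\dots,\nu,\\0&\text{otherwise.}\end{cases}$$
The vectors $x$, $d$, and $\psi$ have $\ell_1$-norm at most one. Write $\bar x_\theta=\mathbb E_\theta x$ and $\bar\psi_\theta=\mathbb E_\theta\psi$. Let $D_k\in[0,n]$ be the sum over types of the probability of lying in copy $k$.

**Step 2: bets.** Take $e,e'$ from (C). By (R2), no entry of $\lambda_e$ or $\lambda_{e'}$ is zero. Choose two types with different ratios $\lambda_e/\lambda_{e'}$, and call them the *monitors* $1$ and $2$. If $\lambda_e$ is negative at either of them, number them so that $\lambda_e(2)<0$. There are three groups of bets. In each, $f=0$ at labels not mentioned.

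*(a) Rewards.* For each type $\theta$, choose a monitor $i=i(\theta)$ whose ratio differs from $\theta$'s. In particular, $i\ne\theta$. We can then solve
$$\lambda_e(\theta)\pi_e+\lambda_{e'}(\theta)\pi_{e'}=1,\qquad \lambda_e(i)\pi_e+\lambda_{e'}(i)\pi_{e'}=0.$$
Put $s_\theta=\lambda_e(\theta)\pi_e^2+\lambda_{e'}(\theta)\pi_{e'}^2$. Fix $\omega>0$ with $\omega|s_\theta|\le1/4$ for every $\theta$.

For each $\theta$ and each $o\in\{e,e'\}$, include the bet $(o,f)$ with $f=\omega\pi_o\psi$ at label $\theta$ and $f=x$ at label $i$. By (3), these two bets together have value
$$\omega\,\psi\cdot\bar x_i+\omega^2s_\theta\,\psi\cdot\bar\psi_\theta\quad\text{to }\theta,\qquad\qquad(\lambda_e(i)+\lambda_{e'}(i))\,x\cdot\bar x_i\quad\text{to }i.$$
The monitor's value does not involve $\bar\psi_\theta$.

*(b) Coordination of the monitors.* A bet $(o,f)$ with $f=c_ix$ at labels $i=1,2$ gives monitor $i$ the value $\sum_{j}\lambda_o(i)c_ic_j\,x\cdot\bar x_j$. We choose three such bets, some possibly zero, whose matrices $(\lambda_o(i)c_ic_j)_{ij}$ add up to a matrix with positive row sums and a positive $(2,1)$ entry.

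If $\lambda_e(1)$ and $\lambda_e(2)$ are both positive, the single bet on $e$ with $(c_1,c_2)=(1,1)$ works. Otherwise $\lambda_e(2)<0$. Use coefficients $(c,1-c)$ on $e$ and $(c',1-c')$ on $e'$. The row sums are
$$\lambda_e(1)c+\lambda_{e'}(1)c'\qquad\text{and}\qquad\lambda_e(2)(1-c)+\lambda_{e'}(2)(1-c').$$
The monitors' ratios differ, so we can choose $c,c'$ to make both equal to one. Now add a bet on $e$ with coefficients $(c'',-c'')$. It leaves the row sums unchanged and adds $|\lambda_e(2)|(c'')^2$ to the $(2,1)$ entry. Take $c''$ large.

Let $Q$ be the resulting matrix plus the diagonal terms that the monitors receive from group (a). After scaling up the bets in group (b), we have
$$\kappa_1:=Q_{11}+Q_{12}>0,\qquad\kappa_2:=Q_{21}+Q_{22}>0,\qquad Q_{21}>0. \tag{4}$$
Set $h(z)=-\kappa_i\|x\|_2^2/2$ at labels $i=1,2$, and $h=0$ at other labels.

*(c) Detection.* Let $\zeta\in(0,1]$. Include the bet $(e,f)$ with $f=\zeta d+\zeta^2x/\lambda_e(1)$ at label $1$ and $f=\zeta d$ at every other label in $\Theta$. When labels are truthful, its aggregate $F=\sum_\theta\mathbb E_\theta f$ is
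$$F_k=\zeta R^{-k}D_k+\zeta^2\,\bar x_{1,k}/\lambda_e(1). \tag{5}$$

With truthful labels, $h$ and the values of all the bets add up to
$$W_\theta(z)=\omega\,\psi\cdot\bar x_{i(\theta)}+\omega^2s_\theta\,\psi\cdot\bar\psi_\theta+\zeta\lambda_e(\theta)\,d\cdot F+H_\theta(x), \tag{6}$$
where $H_\theta=0$ unless $\theta$ is a monitor, and
$$H_1(x)=x\cdot(Q_{11}\bar x_1+Q_{12}\bar x_2+\zeta^2F)-\tfrac{\kappa_1}2\|x\|_2^2,$$
$$H_2(x)=x\cdot(Q_{21}\bar x_1+Q_{22}\bar x_2)-\tfrac{\kappa_2}2\|x\|_2^2.$$
The third term in (6) is at most $C\zeta^2$ in absolute value, where $C=(n+1/|\lambda_e(1)|)\max_\theta|\lambda_e(\theta)|$.

**Step 3: the mediator.** There are $2n+4$ bets. Their $\ell_1$-norms and $|h|$ are bounded by a constant that depends only on the game. Lemma A.4 therefore gives a $\delta>0$ that is independent of $K$, $\zeta$, and $N$. Put $\Xi=\varepsilon\tau\delta$. Choose $K$, and then $\zeta$, so that
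$$\frac1K<\frac{\Xi\omega}4,\qquad 2\Xi C\zeta^2<\min\left\{\frac{(1-\varepsilon)\gamma_1}K,\frac{\Xi\omega}4\right\},\qquad\zeta<\frac{|\lambda_e(1)|\,\eta}{2R^{K}}. \tag{7}$$

The mediator $\Gamma_N$ runs one of the following components and tells the receiver which:

- copy $k$, applied to $\hat\theta_k$, with probability $(1-\varepsilon)/K$ for each $k$;
- $\Gamma_0$, applied to $z_0$, with probability $\varepsilon(1-\tau)$;
- the map from Lemma A.4 for the bets and the $h$ above, with $\chi=1/N$, with probability $\varepsilon\tau$.

Changing $z_0$ alone changes the payoff outside $\Gamma_0$ by at most $\varepsilon\tau$. So in any equilibrium of $\Gamma_N$, every $z_0$ that is used is within $\tau/(1-\tau)\le\gamma$ of optimal in $\Gamma_0$. Labels are therefore truthful.

Let $V_k(\hat\theta,\theta)\in[0,1]$ be $\theta$'s payoff from claim $\hat\theta$ in copy $k$, given the receiver's strategy. Holding $z_0$ fixed, his payoff from the other coordinates of his report is, up to a constant and an error of at most $1/N$,
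$$U_\theta=\frac{1-\varepsilon}K\sum_{k=1}^KV_k(\hat\theta_k,\theta)+\Xi\,W_\theta.$$

A *limit equilibrium* consists of a distribution over $\widehat\Theta(\theta)^K\times\{0,\dots,K\}\times X$ for each type $\theta$, and a receiver best response in each copy, such that each type's distribution is concentrated on maximizers of $U_\theta$. Labels are taken to be truthful, and each type takes $V_k$ and the aggregates in (6) as given.

**Claim A.5.** *In every limit equilibrium, $D_k=0$ for all $k$.*

*Proof of the claim.* We first show that each $D_k$ is either zero or at least $\eta$. Suppose $0<D_k<\eta$. Then the receiver obeys in copy $k$, and some type has an optimal report that lies there. Correct that claim. If $\psi$ was nonzero, it is unchanged. If it was zero, set $\nu=0$ so that it stays zero. The gain is at least $(1-\varepsilon)\gamma_1/K-2\Xi C\zeta^2$, which is positive by (7). This is a contradiction.

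Next we show that the monitors agree. The coordinate $x$ enters $U_i$ only through $H_i$, which is strictly concave by (4). So monitor $i$ chooses a single point, which must be $\bar x_i$. The gradient of $H_2$ at $\bar x_2$ is $Q_{21}(\bar x_1-\bar x_2)$. His first-order condition is thus
$$Q_{21}(\bar x_1-\bar x_2)\cdot(x-\bar x_2)\le0\qquad\text{for all }x\in X.$$
Taking $x=\bar x_1$ and using $Q_{21}>0$ gives $\bar x_2=\bar x_1$. The gradient of $H_1$ at $\bar x_1$ is then $\zeta^2F$. Hence $\bar x_1$ maximizes $x\cdot F$ over $X$.

Now suppose that some $D_k$ is positive, and let $k^*$ be the first such index. Then $D_{k^*}\ge\eta$. For $k<k^*$ we have $D_k=0$. For $k>k^*$ we have $R^{-k}D_k\le R^{-k^*}n/R=R^{-k^*}\eta/2$. By (5) and (7),
$$F_{k^*}-F_k\ \ge\ \frac{\zeta\eta}{2R^K}-\frac{\zeta^2}{|\lambda_e(1)|}>0\qquad\text{for all }k\ne k^*.$$
Therefore $\bar x_1=\bar x_2=\mathbf e_{k^*}$. For every type, the first two terms of (6) then add up to at least $3\omega/4$ if $\psi=\mathbf e_{k^*}$, and to at most $\omega/4$ otherwise.

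Some type has an optimal report that lies in copy $k^*$ and in no earlier copy. This report has $\psi\ne\mathbf e_{k^*}$. Correct its claim in copy $k^*$ and set $\nu=k^*$, so that $\psi=\mathbf e_{k^*}$. The gain is at least
$$\frac{\Xi\omega}2-\frac1K-2\Xi C\zeta^2,$$
which is positive by (7). This is a contradiction. ∎

**Step 4: conclusion.** We show that for large $N$, every equilibrium of $\Gamma_N$ has $D_k<\eta$ for all $k$. If not, take violating equilibria with $N\to\infty$. Along a subsequence, the types' distributions over $(\hat\theta_1,\dots,\hat\theta_K,\nu,x)$ converge weakly, and the receiver's strategies in the copies converge.

The aggregates in (6) then converge, so each $U_\theta$ converges uniformly to a continuous function. Every report used is within $2/N$ of maximizing $U_\theta$ on the grid, and the grids become dense in $X$. So the limit distributions are concentrated on maximizers. The receiver's optimality conditions in the copies also pass to the limit. We obtain a limit equilibrium with some $D_k\ge\eta$, contrary to Claim A.5.

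For large $N$, then, the receiver obeys in every copy in every equilibrium of $\Gamma_N$, and each type lies in each copy with probability less than $\eta$. The copies are run with total probability $1-\varepsilon$. Every equilibrium outcome is therefore within $\varepsilon+\eta<2\varepsilon$ of $q$. ∎

### A.3 Proof of Proposition 3.4

Let $A=\{a_0,a\}$. Write $\Delta u(\theta)$ and $\Delta v(\theta)$ for the players' gains from $a$ over $a_0$. By Lemma A.3, it suffices to implement a strict $q$. Put
$$p(\hat\theta)=q(a\mid\hat\theta),\qquad \Delta p(\theta)=p(\theta)-p(\varnothing).$$
Strictness gives $\Delta p(\theta)\Delta v(\theta)>0$. Call $\theta$ *helpful* if $\Delta p(\theta)\Delta u(\theta)>0$. Set $k_\theta=2$ for helpful types and $k_\theta=1$ for the others.

A report is a pair $(z_0,\hat\theta)$. With $\Gamma_0$ and $\tau$ as before, run a single copy with probability $1-\varepsilon$ and $\Gamma_0$ with probability $\varepsilon(1-\tau)$. With probability $\varepsilon\tau$, run the map from Lemma A.4 with $I=0$ and
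$$h=k_\theta\,\Delta p(\theta)\Delta v(\theta)\,\mathbb 1_{\{\hat\theta=\theta\}}\qquad\text{at label }\theta.$$
As before, labels are truthful in every equilibrium.

Let $\rho$ be the probability that the receiver plays $a$ when it is recommended, minus the probability that she plays it when $a_0$ is recommended. With $\Xi=\varepsilon\tau\delta$, type $\theta$ chooses his claim to maximize
$$(1-\varepsilon)\rho\,p(\hat\theta)\Delta v(\theta)+\Xi h.$$
If $\rho\ge0$, the truth is his unique best claim. The receiver then obeys, and the outcome is within $\varepsilon$ of $q$.

Suppose instead that $\rho<0$. We first check that each type claims either the truth or $\varnothing$. Under complete provability, he has no other claim. If all types prefer the same action, fragility implies that it is $a$. Then $p(\theta')>p(\varnothing)$ for all $\theta'$, so $\varnothing$ is his unique best false claim.

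The gain from the truth over $\varnothing$ has the sign of $\Xi k_\theta-(1-\varepsilon)|\rho|$. Let $x_\theta$ be the probability that $\theta$ is truthful. Then either $x_\theta=0$ for all unhelpful types, or $x_\theta=1$ for all helpful types. After recommendation $a_0$, the receiver's gain from playing $a$ has the sign of
$$(1-p(\varnothing))\sum_\theta\mu(\theta)\Delta u(\theta)-\sum_\theta\mu(\theta)x_\theta\,\Delta p(\theta)\Delta u(\theta).$$
In the first case, this is at most its first term, which is negative. In the second, it is at most its value at $x\equiv1$, which is negative by strict obedience. So she plays $a_0$ when it is recommended. This gives $\rho\ge0$, a contradiction. ∎

### A.4 Proof of Proposition 3.5

*Part (i).* Let $\Pi$ be closed. Every $\Pi$-measurable belief $p$ has a best response in $A(\Pi)$. Indeed, by (R2), the belief $(1-t)p+t\mu$ has a unique best response for all but finitely many $t$, and we can let $t\downarrow0$.

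Fix a mediator. Form the game whose types are the cells of $\Pi$ and whose actions are $A(\Pi)$. Each cell has its members' common reports and preferences, and the receiver's payoffs are averaged within cells. Take a sequential equilibrium of this game. Let each type follow his cell's strategy, and extend each belief in proportion to $\mu$ within cells.

By the first paragraph, the receiver's responses are optimal in all of $A$. Since $\Pi$ is closed, each type best responds. So every mediator has an equilibrium outcome that is constant on cells, and an implementable outcome is a limit of such outcomes.

*Part (ii).* Let $\Theta=\{1,2,3\}$ and $\mu=(\frac15,\frac35,\frac15)$. The only message other than $m_0$ is exclusive to type 3. Let $v=u$, before normalization, with
$$u(a_0,\cdot)=(0,0,0),\qquad u(a,\cdot)=(1,-1,1).$$
For three actions, add $u(b,\cdot)=(-10,-10,2)$.

Both games are regular, and $\{3\}$ is not deterrable. The partition $\Pi=\{\{1,2\},\{3\}\}$ is not closed. The beliefs $\mu$ and $(\frac18,\frac38,\frac12)$ show that $a_0,a\in A(\Pi)$, and types 1 and 2 rank these actions oppositely. So types are separable.

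Let $q$ assign $a$ with probabilities $(1,\frac12,1)$ and $a_0$ otherwise. It satisfies (1), and it satisfies (2) with $q(\varnothing)=q(2)$. The common payoff under $q$ is $1/10$.

Suppose a mediator has an equilibrium with outcome within $\varepsilon$ of $q$. Form a new strategy profile in which types 1 and 3 use type 2's strategy, type 2 uses type 1's, and the receiver interchanges $a_0$ and $a$. Its outcome is within $\varepsilon$ of the one that assigns $a$ with probabilities $(\frac12,0,\frac12)$ and $a_0$ otherwise. Its payoff is therefore at least $1/5-O(\varepsilon)$.

Take a profile that maximizes the common payoff. At unreached signals, assign any admissible beliefs and best responses. The profile remains a maximizer. It is therefore an equilibrium, since a profitable deviation would raise the common payoff. Its payoff is at least $1/5-O(\varepsilon)$, so for small $\varepsilon$ its outcome is not within $\varepsilon$ of $q$. ∎

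### A.5 Proofs of Theorem 3.1 and Corollary 3.2

**Lemma A.6.** *If $|A|\ge3$, then (C) holds for every type-independent $v$ and for generic $v$.*

*Proof.* No three of the vectors $u(a,\cdot)$ are collinear. Otherwise one would be a mixture of the other two, contrary to (R1). So the beliefs at which three actions tie lie in finitely many affine sets of codimension at least two in the simplex.

The remaining full-support beliefs form a path-connected set, and each action is uniquely optimal somewhere in it. Along a path in this set, every best-response set is a singleton or an adjacent pair. Hence the graph of adjacent pairs is connected. It therefore contains pairs $\{a,b\}$ and $\{b,c\}$ with $a\ne c$.

By noncollinearity, $u(a,\cdot)-u(b,\cdot)$ and $u(b,\cdot)-u(c,\cdot)$ are not proportional. This gives (C) for type-independent $v$. For general $v$, proportionality of the two vectors $\lambda$ requires a nontrivial polynomial equation in $v$. ∎

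*Proof of Theorem 3.1.* Pooling on $m_0$ is an equilibrium of direct disclosure exactly when every $E_m$ is deterrable. With type-independent payoffs, a belief and response that deter $E_m$ also deter every set containing it. So silence is fragile exactly when this pooling equilibrium fails to exist. Types are separable because their evidence differs.

Part (i) now follows from Theorem 3.3(i). Part (ii) follows from Theorem 3.3(ii) and Lemma A.6 if $|A|\ge3$, and from Proposition 3.4 if $|A|=2$. ∎

*Proof of Corollary 3.2.* Every obedient outcome is a mediation outcome. This is part of Theorem 3.1 of Whitmeyer and Zhang (2026). It also follows from Lemma A.1, with $q(\varnothing)$ the sender's worst action.

If $v(a_\theta)>v(a_0)$, type $\theta$ would leave a pool on $m_0$ to send his exclusive message. By Theorem 3.1(ii) above, every obedient outcome is implementable, and so $V^{\rm G}=V^{\rm BP}$.

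Otherwise, fix any mediator and let all types send one common report. Number the types, and let type $i$ tremble to each of his other reports with probability $t^i$, where $t\downarrow0$. After a reached signal, the limit belief is $\mu$. After an unreached signal, it is certainty of the first type $\theta$ who can generate it, and the response $a_\theta$ is worth at most $v(a_0)$. This is a sequential equilibrium with payoff $v(a_0)$. A mediator with one signal guarantees that payoff. ∎

### A.6 Proof of Theorem 4.1

Let $\theta^c$ be the type who holds the certificate. The perturbed game has normal evidence and is regular. Adjacent pairs remain adjacent, and the ratios $\lambda_e/\lambda_{e'}$ do not depend on the prior, so (C) holds. The set $\{\theta^c\}$ is provable and not deterrable, so silence is fragile.

In any closed partition $\Pi$, the type $\theta^c$ is alone in his cell. Every mixture of the prior and certainty of $\theta^c$ is therefore $\Pi$-measurable, which gives $A^*\subseteq A(\Pi)$. The other types have pairwise different preferences over lotteries on $A^*$, so they too are alone in their cells. Hence types are separable.

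Finally, extend a communication equilibrium outcome $q$ by setting $q(\theta^c)=q(\varnothing)=q(\theta^*)$. The extension satisfies (1) and (2), so it is a mediation outcome of the perturbed game. Theorem 3.3(ii) shows that it is implementable. ∎
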